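# Geometric Expectiles and $L^p$-Quantiles: Uniqueness in Both Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric expectiles are the case $p=2$ of geometric $L^p$-quantiles. For $d\ge2$ and $1<p\le2$ we show that these functionals determine a distribution on $\mathbb R^d$, assuming only a finite moment of order $p-1$. Their convergence is equivalent to weak convergence together with convergence of that moment. The range is sharp: for $p>2$ minimizers need not be unique, and even the standard normal distribution is not determined. At $p=2$, uniqueness of the minimizers characterizes inner product norms. An example shows that geometric expectiles are not multivariate subadditive.

## 1 Introduction

When the risks of several business lines are reported through a family of vector-valued risk measures, two kinds of uniqueness matter. The joint distribution should give a single figure at each confidence level. Conversely, the figures at all levels should identify the joint distribution, since otherwise some competing models produce identical reports.

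Univariate quantiles and the expectiles of Newey and Powell (1987) have both properties. In higher dimensions, Chaudhuri (1996) defined geometric quantiles as minimizers of an expected loss indexed by the open unit ball. Koltchinskii (1997) proved that they determine the distribution, and Konen (2022) gave an explicit inversion. Herrmann, Hofert and Mailhot (2018) introduced the quadratic counterpart, geometric expectiles. Their main theorem states that the loss is strictly convex and that the minimizer exists and is unique under finite second moments. They left open whether geometric expectiles determine the distribution.

The closest later work is Konen and Paindaveine (2022), whose spatial $\rho$-quantiles include a version with any power $p\ge1$. They prove existence under a moment of order $p-1$ and uniqueness for $1<p\le2$. They also study the associated rank function and show that convexity is lost at large indices when $p>2$. To our knowledge, the converse uniqueness has not been established for any $p>1$ in dimension $d\ge2$. The obstacle is that the rank function is linear in the distribution only for $p=1$. For $p>1$ it is a quotient whose denominator is an unknown matrix field.

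The aim of this paper is to strengthen the uniqueness theorem to a two-sided statement and to find its exact range. Our main result, Theorem 3.3, shows that for $d\ge2$ and $p>1$ three statements are equivalent: $p\le2$; the distribution always determines the minimizers; the minimizers always determine the distribution. The case $p=2$ answers the question of Herrmann et al. (2018) under a first moment condition.

Two further theorems complete this result. Theorem 3.4 shows that the correspondence is continuous in both directions. In particular, convergence of all geometric expectiles is equivalent to convergence in the Wasserstein distance $W_1$; for univariate expectiles see Bellini, Klar and Müller (2018). Theorem 3.1 shows that uniqueness of geometric expectiles fails for every norm that is not induced by an inner product.

Section 2 contains the definitions and the known facts we need, and Section 3 proves the theorems. Section 4 settles three further questions of Herrmann et al. (2018), on the distance to the mean, subadditivity and marginalization. Section 5 concludes.

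## 2 Multivariate Geometric Risk Measures of Order $p$

Throughout, $d\ge2$, $p>1$ and $\theta=p-1$. We write $|\cdot|$ for the Euclidean norm, $B_r$ for the open ball of radius $r$ about the origin, and $B=B_1$. The symbol $D$ denotes the derivative and $\succeq$ the positive semidefinite order. Constants $C,\delta>0$ may change from line to line.

### 2.1 Geometric $L^p$-Quantiles

Let $\mathcal P$ be the set of probability measures $P$ on $\mathbb R^d$ with $\int|x|^\theta dP<\infty$. We call $P$ *degenerate* if it is a point mass. For $u,\alpha\in B$ put
$$
\Lambda_u(t)=|t|^{p-1}\big(|t|+\langle u,t\rangle\big),\qquad
\phi_{\alpha,P}(c)=\int\big(\Lambda_\alpha(x-c)-\Lambda_\alpha(x)\big)\,dP(x).\tag{1}
$$
For fixed $c$ the integrand is $O(1+|x|^\theta)$, so $\phi_{\alpha,P}$ is finite. Its minimizers are the *geometric $L^p$-quantiles* of $P$ at level $\alpha$. A unique minimizer is denoted by $e_\alpha(P)$, or by $e_\alpha(X)$ if $X\sim P$. The choice $p=2$ gives geometric expectiles.

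### 2.2 The Rank Function

Define $v(z)=|z|^{p-1}z=\nabla|z|^{p+1}/(p+1)$ and
$$
g(z)=\nabla|z|^p=p|z|^{p-2}z,\qquad h(z)=Dv(z)=|z|^\theta\Big(I+\theta\frac{zz^\top}{|z|^2}\Big),
$$
with $g(0)=0$ and $h(0)=0$. Both $g$ and $h$ are homogeneous of degree $\theta$ and smooth away from the origin. For $p\le2$ they are therefore globally $\theta$-Hölder.

For a finite signed measure $\nu$ with $\int|x|^\theta d|\nu|<\infty$, let $G_\nu=g*\nu$ and $H_\nu=h*\nu$. Dominated convergence gives
$$
\nabla\phi_{\alpha,P}=G_P-H_P\,\alpha\tag{2}
$$
and, as $|c|\to\infty$,
$$
G_\nu(c)=\nu(\mathbb R^d)g(c)+o(|c|^\theta),\qquad H_\nu(c)=\nu(\mathbb R^d)h(c)+o(|c|^\theta).\tag{3}
$$
If $P$ is nondegenerate, $H_P$ is positive definite everywhere, and we define the *rank function* $R_P=H_P^{-1}G_P$.

For a unit vector $u$ and $a\in\mathbb R$, writing $z=c-x$ and $t=\langle u,z\rangle/|z|$, we have
$$
\langle u,G_\nu(c)-aH_\nu(c)u\rangle=\int|z|^\theta\pi_a(t)\,d\nu(x),\qquad \pi_a(t)=pt-a(1+\theta t^2).\tag{4}
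$$
The integrand is zero at $z=0$, and $\pi_1(t)=(1-t)(\theta t-1)$.

The next lemma is essentially due to Herrmann et al. (2018) and Konen and Paindaveine (2022). We include a proof for completeness.

**Lemma 2.1 (Existence and uniqueness).** *Let $P\in\mathcal P$ and $\alpha\in B$.*

*(a) The function $\phi_{\alpha,P}$ has a minimizer. If $P$ is nondegenerate, every minimizer solves $R_P(c)=\alpha$. If $P$ is the point mass at $x$, the only minimizer is $x$.*

*(b) If $p\le2$, then $\phi_{\alpha,P}$ is strictly convex. If moreover $P$ is nondegenerate, the set $\{e_\beta(P):\beta\in B\}$ is dense in $\mathbb R^d$.*

*Proof.* By (2) and (3), $\langle\nabla\phi_{\alpha,P}(c),c\rangle\ge(p(1-|\alpha|)+o(1))|c|^p$. Thus $\phi_{\alpha,P}$ is coercive. Part (a) now follows from (2) and the positivity of $\Lambda_\alpha$ away from the origin.

For (b), let $|t|=1$, $a=\langle\alpha,t\rangle$ and $y\perp t$. The second derivative of $\Lambda_\alpha$ at $t$ in the direction $st+y$ is
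$$
p\theta(1+a)s^2+2\theta s\langle\alpha,y\rangle+(p+\theta a)|y|^2 .
$$
This form is positive definite, because $\langle\alpha,y\rangle^2\le(1-a^2)|y|^2$ and
$$
p(p+\theta a)-\theta(1-a)=(2-p)+(p^2-1)(1+a)>0 .
$$
As $\Lambda_\alpha$ is homogeneous and $C^1$, it is strictly convex, and so is $\phi_{\alpha,P}$.

For nondegenerate $P$ the set in (b) therefore equals $\{|R_P|<1\}$. Suppose that $|R_P(c)|\ge1$ and put $u=R_P(c)/|R_P(c)|$. Then (4) with $\nu=P$ and $a=1$ is nonnegative, whereas $\pi_1<0$ on $[-1,1)$. Hence $P$ is carried by a line through $c$. At most one line carries $P$, and the complement of a line is dense. ∎

We also use a classical formula, see Gel'fand and Shilov (1964). For $q>0$, the Fourier transform of $|z|^q$ equals
$$
\gamma_q|\xi|^{-d-q}\quad\text{on }\mathbb R^d\setminus\{0\},\tag{5}
$$
where the real constant $\gamma_q$ vanishes exactly when $q$ is an even integer.

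## 3 Properties of Geometric $L^p$-Quantiles

We begin with the loss function and the limits of Lemma 2.1(b). We then prove a rigidity property of the rank function, from which the main theorem and its asymptotic version follow.

### 3.1 Properties of $\Lambda_u$

In this subsection only, we replace $|t|$ in (1) by an arbitrary norm $\|t\|$. The index then ranges over $\|u\|_*<1$, where $\|\cdot\|_*$ is the dual norm.

A nonconvex objective may still have a unique minimizer. The next lemma shows that this cannot happen for all distributions at once. Its fixed point argument is modelled on proofs that Chebyshev sets are convex, see Klee (1961).

**Lemma 3.1 (Uniqueness forces convexity).** *Fix $u$ with $\|u\|_*<1$. If $\phi_{u,P}$ has a unique minimizer for every finitely supported $P$, then $\Lambda_u$ is convex.*

*Proof.* The function $f(z)=\Lambda_u(-z)$ is homogeneous of degree $p$ and satisfies
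$$
f(z)\ge\delta|z|^p,\qquad |f(z)-f(z')|\le C|z-z'|(|z|+|z'|)^\theta .
$$
Its gradients at points of differentiability generate $\mathbb R^d$ as a convex cone. Otherwise $\langle\nabla f,w\rangle\le0$ almost everywhere for some $w\ne0$, which would give $f(w)\le f(0)=0$.

Write each coordinate vector and its negative as a nonnegative combination of such gradients. This yields points of differentiability $z_1,\dots,z_k$ and continuous functions $a_i\ge0$ with $\sum_ia_i(\ell)\nabla f(z_i)=-\ell$ for all $\ell\in\mathbb R^d$. For $L\ge1$ set
$$
f_{L,\ell}(c)=f(c)+\sum_ia_i(\ell)L^{-\theta}\big(f(c+Lz_i)-f(Lz_i)\big).
$$
Up to a positive factor, this is $\phi_{u,P}$ for a distribution $P$ on $\{0,-Lz_1,\dots,-Lz_k\}$. It therefore has a unique minimizer $m_L(\ell)$. By homogeneity, the $i$-th summand equals $a_i(\ell)L(f(z_i+c/L)-f(z_i))$. Hence $f_{L,\ell}(c)\to f(c)-\langle\ell,c\rangle$ as $L\to\infty$, locally uniformly in $(c,\ell)$.

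Fix $c_0$ and choose $K>\max_{|c-c_0|=1}f(c)$. For $|\ell|\le K$ we have $f_{L,\ell}(0)=0$ and
$$
f_{L,\ell}(c)\ge\delta|c|^p-C|c|(1+|c|/L)^\theta .
$$
For large $L$ the minimizers thus lie in a fixed compact set, and uniqueness makes $m_L$ continuous on $\{|\ell|\le K\}$. Moreover, if $L_n\to\infty$ and $\ell_n\to\ell$ in this ball, every limit point of $m_{L_n}(\ell_n)$ minimizes $f-\langle\ell,\cdot\rangle$.

If $|\ell|=K$ and $c$ minimizes $f-\langle\ell,\cdot\rangle$, comparison with $c_0+\ell/K$ gives $\langle\ell,c-c_0\rangle>f(c)\ge0$. By compactness, $\langle\ell,m_L(\ell)-c_0\rangle>0$ on $\{|\ell|=K\}$ for all large $L$. Brouwer's theorem now provides $\ell_L\in B_K$ with $m_L(\ell_L)=c_0$. Passing to a subsequence, we find that $c_0$ minimizes $f-\langle\ell,\cdot\rangle$ for some $\ell$. So $f$ has a supporting affine function at every point, and it is convex. ∎

Among powers $p\ge2$, this leaves only the setting of Herrmann et al. (2018).

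**Theorem 3.1 (Characterization of the Euclidean square loss).** *Let $p\ge2$ and let $\|\cdot\|$ be a norm on $\mathbb R^d$. The minimizer of $\phi_{u,P}$ is unique for all $\|u\|_*<1$ and all finitely supported $P$ if and only if $p=2$ and the norm is induced by an inner product.*

*Proof.* Sufficiency is Lemma 2.1 after a linear change of variables. For necessity, Lemma 3.1 and a passage to the limit show that $\Lambda_u$ is convex whenever $\|u\|_*\le1$. Write $N=\|\cdot\|$.

Fix $x$ and $u$ with $\|x\|=\|u\|_*=\langle u,x\rangle=1$. The convex function $\Lambda_{-u}$ vanishes on the ray through $x$. Hence $\Lambda_{-u}((1-\varepsilon)z+sx)\le(1-\varepsilon)\Lambda_{-u}(z)$ for $s>0$ and $0<\varepsilon<1$. Letting $\varepsilon\to0$, we see that $\Lambda_{-u}$ is nonincreasing in the direction $x$.

Let $\langle u,y\rangle=0$ and put $n(t)=\|x+ty\|\ge1$. It follows that
$$
t\mapsto\Lambda_{-u}(y+x/t)=t^{-p}n(t)^{p-1}(n(t)-1)\tag{6}
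$$
is nondecreasing on $(0,\infty)$ and bounded by $\Lambda_{-u}(y)=\|y\|^p$. In particular, $0\le n(1)-1\le\|y\|^p$.

For small $w$, write $x+w=(1+a)(x+y)$ with $a=\langle u,w\rangle$, $\langle u,y\rangle=0$ and $\|y\|\le C|w|$. We obtain
$$
0\le N(x+w)-N(x)-\langle u,w\rangle\le C|w|^p,\tag{7}
$$
uniformly over the unit sphere of $N$. Since $p\ge2$, convexity and homogeneity show that $N$ has a locally Lipschitz gradient on the connected set $\mathbb R^d\setminus\{0\}$. Its Hessian thus exists almost everywhere and agrees with its distributional Hessian. If $p>2$, then (7) makes this Hessian zero. So $\nabla N$ would be constant, which is impossible because it is odd and nonzero. Hence $p=2$.

Now suppose that $\nabla N$ is differentiable at $x$. Comparing $t=1$ with $t\to0$ in (6) gives $2n(1)(n(1)-1)\ge D^2N(x)[y,y]$. Therefore
$$
n(1)^2=1+2n(1)(n(1)-1)-(n(1)-1)^2\ge1+D^2N(x)[y,y]-\|y\|^4 .
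$$
Multiply by $(1+a)^2$ and use $\nabla N(x)=u$ and $D^2N(x)x=0$. For $F=N^2$ the result is
$$
F(x+w)\ge F(x)+\langle\nabla F(x),w\rangle+\tfrac12D^2F(x)[w,w]-C|w|^4 .
$$
By homogeneity this holds for small $w$ and almost every $x$ in any compact set avoiding the origin, with uniform constants.

The inequality persists for mollifications $F_\varepsilon$ of $F$ by nonnegative kernels of small support. Taylor's formula then gives $D^3F_\varepsilon(x)[w,w,w]\ge0$ for all $w$. This expression is odd in $w$, so it vanishes. Hence $D^3F=0$ on $\mathbb R^d\setminus\{0\}$ in the sense of distributions. Being homogeneous of degree two, $F$ is a quadratic form. ∎

### 3.2 Properties of $R_P$

We return to the Euclidean norm. Our aim is to recover $P$ from the quotient $R_P=H_P^{-1}G_P$. For $p<2$, the numerator and denominator are linked through their harmonic extensions to the half-space.

Let $k_s(z)=c_d\,s(s^2+|z|^2)^{-(d+1)/2}$, $s>0$, be the Poisson kernel, whose Fourier transform is $e^{-s|\xi|}$. Its first derivatives in $s$ and $z$ have integral zero and are $O((s+|z|)^{-d-1})$. So if $\theta<1$ and $F$ is globally $\theta$-Hölder,
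$$
|\partial_s(k_s*F)|+|D(k_s*F)|\le Cs^{\theta-1}.\tag{8}
$$

**Lemma 3.2 (Conjugacy of $g$ and $h$).** *For $1<p<2$ there is $\lambda\in\mathbb R$ such that $\partial_s(k_s*h)=\lambda D(k_s*g)$ for all $s>0$.*

*Proof.* By (5), away from the origin the Fourier transforms of $\partial_s(k_s*h)$ and $D(k_s*g)$ are multiples of $\xi\xi^\top|\xi|^{-d-p}e^{-s|\xi|}$. The factors are $\gamma_{p+1}/(p+1)$ and $-\gamma_p\ne0$, respectively. Let $\lambda$ be their ratio.

For each $s$, the difference $\partial_s(k_s*h)-\lambda D(k_s*g)$ is then a polynomial in $z$. It is bounded by (8), so it does not depend on $z$. Being harmonic in $(z,s)$, it is affine in $s$. By (8) it tends to zero as $s\to\infty$, so it vanishes. ∎

The next lemma is the central step. It is a strong maximum principle in the spirit of the constant rank theorem of Caffarelli and Friedman (1985). Since atoms are allowed, the functions involved are only Hölder continuous. We gain the missing regularity at a single point by freezing a drift coefficient, a device familiar from Schauder estimates for nonlocal equations, see Silvestre (2012).

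**Lemma 3.3 (Strong maximum principle).** *Let $1<p<2$, and let $\nu$ be a finite signed measure with $\int|x|^\theta d|\nu|<\infty$ and $\nu(\mathbb R^d)>0$. Put $G=G_\nu+b$ and $H=H_\nu+A$, where $b$ is a vector and $A$ is a symmetric matrix. Suppose that $H\succeq0$ and $G=HR$ on $\mathbb R^d$ for some locally $\theta$-Hölder vector field $R$. Then $H$ is positive definite everywhere.*

*Proof.* Suppose not. After a translation, $H(0)w=0$ for a unit vector $w$. Define
$$
W=Hw,\qquad \psi=\langle G,w\rangle-\langle W,R(0)\rangle=\langle W,R-R(0)\rangle .
$$
Both functions vanish at the origin. Both are globally $\theta$-Hölder, in the case of $\psi$ by the first expression. The second expression gives
$$
|\psi(z)|\le C|z|^\theta|W(z)|\qquad(|z|\le1).\tag{9}
$$

*Step 1: an evolution equation.* Put $\kappa_s(z)=k_s(z-\lambda sR(0))$, $W_s=\kappa_s*W$ and $\psi_s=\kappa_s*\psi$. Lemma 3.2 and Fubini's theorem give $\partial_s(k_s*H)=\lambda D(k_s*G)$, since the constants $A$ and $b$ drop out. The fields $G$ and $W$ are gradients, so their smoothed Jacobians are symmetric. Consequently,
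$$
\partial_sW_s=\lambda D(\kappa_s*G)w-\lambda (DW_s)R(0)=\lambda\nabla\psi_s .\tag{10}
$$
We have $W_s\to W$ as $s\to0$. By (8), $W_s(z)-W_s(0)\to0$ as $s\to\infty$. Therefore
$$
W(z)=-\lambda\int_0^\infty\big(\nabla\psi_s(z)-\nabla\psi_s(0)\big)\,ds.\tag{11}
$$

*Step 2: the order of vanishing of $\psi$.* Call $\beta\ge\theta$ *admissible* if $|\psi(z)|\le C|z|^\beta$ on $\mathbb R^d$. The exponent $\theta$ is admissible. Hence it suffices to check the bound for $|z|\le1$, and the admissible exponents form an interval.

We have $\kappa_s(z)=s^{-d}\kappa_1(z/s)$ and $|D^j\kappa_1(z)|\le C(1+|z|)^{-d-1-j}$. So every admissible $\beta<2$ satisfies
$$
|D^j\psi_s(z)|\le Cs^{-j}(s+|z|)^\beta,\qquad j=1,2.\tag{12}
$$
Let $\beta<1$ be admissible and let $0<r=|z|\le1$. Split (11) at $s_0=r^{\beta/\theta}\le r$ and at $r$. Use (8) on the first part, (12) with $j=1$ on the second, and (12) with $j=2$ on the third. This gives
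$$
|W(z)|\le C\int_0^{s_0}s^{\theta-1}ds+C\int_{s_0}^r\frac{r^\beta}{s}\,ds+C\int_r^\infty rs^{\beta-2}ds\le Cr^\beta\Big(1+\log\frac1r\Big).
$$
By (9), $\beta+\theta/2$ is admissible. It follows that some $\beta\in(1,2)$ is admissible.

*Step 3: the contradiction.* For this $\beta$, (10) and (12) give $|W_s(0)|\le Cs^\beta=o(s)$ as $s\to0$. On the other hand, $\kappa_s(-y)\ge\delta s(1+|y|)^{-d-1}$ for $s\le1$. Since $H\succeq0$,
$$
\langle W_s(0),w\rangle\ge\delta s\int\frac{\langle H(y)w,w\rangle}{(1+|y|)^{d+1}}\,dy .
$$
The integral is positive by (3), because $\nu(\mathbb R^d)>0$. This is a contradiction. ∎

We can now prove rigidity. The constants $A$ and $b$ will account in Section 3.4 for moments that escape to infinity.

**Proposition 3.1 (Rigidity of the rank function).** *Let $1<p\le2$ and $P,Q\in\mathcal P$, with $P$ nondegenerate. Suppose that*
$$
G_Q+b=(H_Q+A)R_P\quad\text{on }\mathbb R^d\tag{13}
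$$
*for a vector $b$ and a symmetric matrix $A\succeq0$. Then $Q=P$ and $A=0$.*

*Proof.* We first show that $H_Q+A=H_P$.

*The case $p<2$.* Let $(G_1,H_1)$ and $(G_2,H_2)$ be the pairs $(G_P,H_P)$ and $(G_Q+b,H_Q+A)$, in either order. Let $\tau$ be the largest number in $[0,1]$ for which $H=H_1-\tau H_2\succeq0$ everywhere, and suppose that $\tau<1$.

The field $R_P$ is locally $\theta$-Hölder, and $G_1-\tau G_2=HR_P$. So Lemma 3.3 applies, with a signed measure of total mass $1-\tau$, and $H$ is positive definite everywhere. Continuity and (3) then give $H(c)\succeq\delta(1+|c|^\theta)I$. Since $H_2(c)\preceq C(1+|c|^\theta)I$, we could increase $\tau$, a contradiction. Thus $H_1\succeq H_2$ for both orders.

*The case $p=2$.* Here $G_P(c)=2(c-\mu)$, where $\mu$ is the mean of $P$, and $G_Q+b-G_P$ is constant. Since $R_P(\mu)=0$, equation (13) shows that this constant is zero. The $C^1$ field
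$$
V(c)=Ac+\int\big(v(c-x)-v(-x)\big)\,d(Q-P)(x)
$$
has derivative $DV=H_Q+A-H_P$, so $(DV)R_P=0$. Hence $V$ is constant along the solutions of $\dot c=-R_P(c)$, an equation with locally Lipschitz right-hand side. Along any solution,
$$
\frac{d}{ds}|c-\mu|^2=-4\big\langle c-\mu,H_P(c)^{-1}(c-\mu)\big\rangle .
$$
The solution therefore stays in a compact ball about $\mu$, on which $H_P^{-1}\succeq\delta I$. It exists for all positive times and converges to $\mu$. Thus $V\equiv V(\mu)$, and $DV=0$.

*Conclusion.* Taking traces gives $(d+\theta)\,|\cdot|^\theta*(P-Q)=\operatorname{tr}A$. Let $\varphi$ be a Schwartz function with $\hat\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Since $\gamma_\theta\ne0$, we can write $\varphi=\varphi_1*|\cdot|^\theta$ with $\varphi_1$ of the same kind. As $\int\varphi_1=0$, Fubini's theorem gives $\varphi*(P-Q)=0$. So the characteristic functions of $P$ and $Q$ agree away from the origin. Hence $P=Q$ and $A=0$. ∎

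### 3.3 Properties of $e_\alpha$

Before stating the main theorem we show what happens for $p>2$. The $L^p$-quantiles of the normal distribution then remain bounded, in line with the results on extreme indices in Konen and Paindaveine (2022). We use this to perturb the distribution without moving any of them.

**Theorem 3.2 (The normal distribution is not determined for $p>2$).** *Let $p>2$ and $P=\mathcal N(0,I)$. There is a distribution $Q\ne P$, whose smooth positive density agrees with that of $P$ outside a ball, such that for every $\alpha\in B$ both $e_\alpha(P)$ and $e_\alpha(Q)$ are unique and $e_\alpha(P)=e_\alpha(Q)$.*

*Proof.* For a spherically symmetric $\nu$, let $J_{a,\nu}(s)$ be the quantity (4) at $c=su$, $s\ge0$. If $Q\in\mathcal P$ is spherically symmetric and nondegenerate, orthogonal equivariance gives $R_Q(su)=\varrho_Q(s)u$ with $\varrho_Q(0)=0$. The number $\varrho_Q(s)-a$ has the sign of $J_{a,Q}(s)$.

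*Step 1: the equation $R_P(c)=\alpha$ has at most one solution for $\alpha\in B$.* We use a sign change argument of the type found in Karlin (1968). Polar coordinates in $z$ give, with $t=\langle u,\omega\rangle$,
$$
J_{a,P}(s)=Ce^{-s^2/2}\int_{S^{d-1}}\pi_a(t)\,m(st)\,d\omega,\qquad m(y)=\int_0^\infty r^{p+d-2}e^{-r^2/2+ry}\,dr .
$$
The function $m$ is strictly increasing and log-convex. Taking $a=0$ shows that $\varrho_P(s)>0$ for $s>0$.

For $0<a<1$, the concave function $\pi_a$ is negative on $[-1,t_0)$ and positive on $(t_0,1]$, for some $t_0\in(0,1)$. For $0<s_1<s_2$, the ratio $q(t)=m(s_2t)/m(s_1t)$ is at most $q(0)=1$ on $[-1,0]$ and strictly increasing on $[0,1]$. Thus $\pi_a(t)(q(t)-q(t_0))>0$ for $t\ne t_0$. Integrating against $m(s_1t)\,d\omega$ shows that $J_{a,P}(s_1)=0$ implies $J_{a,P}(s_2)>0$. So $\varrho_P$ takes each value in $[0,1)$ at most once, which proves the claim.

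*Step 2: large radii.* Let $x_\perp$ be the component of $x$ orthogonal to $u$. For $|x|\le s/2$ and $z=su-x$,
$$
1-t=\frac{|x_\perp|^2}{|z|(|z|+\langle u,z\rangle)} .
$$
On this range $s^{3-p}|z|^\theta\pi_1(t)$ is bounded in absolute value by $C|x|^2$, and it tends to $(p-2)|x_\perp|^2/2$ as $s\to\infty$. For $|x|>s/2$ we have $|z|^\theta|\pi_1(t)|\le C|x|^\theta$, so the normal tail is negligible. Therefore $s^{3-p}J_{1,P}(s)\to(p-2)(d-1)/2$, and there is $r_0\ge1$ with
$$
J_{1,P}(s)\ge\delta s^{p-3}\qquad(s\ge r_0).\tag{14}
$$
The same bound on the integrand gives $|J_{1,\nu}(s)|\le C_\nu s^{p-3}$ for $s\ge r_0$ whenever $\nu$ has compact support.

*Step 3: a perturbation.* We construct a nonzero radial function $\nu\in C_c^\infty$ with
$$
\int\nu=0,\qquad G_\nu=H_\nu R_P\ \text{ on }B_{r_0}.\tag{15}
$$
For $\eta\in C_c^\infty(\mathbb R^d)$ define
$$
\mathcal A\eta=\begin{cases}|\cdot|^p*\eta-\langle R_P,v*\eta\rangle,&p\text{ not an even integer},\\ |\cdot|^{p+1}*\eta,&p\text{ an even integer}.\end{cases}
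$$
We let $\mathcal A$ act componentwise on vector fields. The field $R_P$ is smooth. By (5), $\mathcal A$ is a pseudodifferential operator, with principal symbol
$$
|\xi|^{-d-p}\Big(\gamma_p-i\frac{\gamma_{p+1}}{p+1}\frac{\langle R_P(c),\xi\rangle}{|\xi|}\Big)\quad\text{or}\quad\gamma_{p+1}|\xi|^{-d-p-1},
$$
respectively. In each case the real part is nonzero, so $\mathcal A$ is elliptic. An elliptic operator has a properly supported parametrix $\mathcal E$, that is, $\mathcal A\mathcal E=I+\mathcal K$ where $\mathcal K$ has a smooth kernel (Hörmander, 1985, Section 18.1).

Choose $\chi\in C_c^\infty$ equal to one on $B_{r_0}$. The operator $\chi\mathcal K\chi$ is compact on $L^2$. Hence $f+\chi\mathcal K\chi f=\chi F$ is solvable for every smooth real $F$ that satisfies a fixed finite set of linear conditions. The equation shows that $f\in C_c^\infty$. The function $\eta=\operatorname{Re}\mathcal E(\chi f)$ is smooth and solves $\mathcal A\eta=F$ on $B_{r_0}$. Its support lies in a ball $B_{r_1}$ that does not depend on $F$.

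The radial functions $\nu_1\in C_c^\infty(\{|x|>r_1\})$ form an infinite-dimensional space. For $\nu_1$ in a subspace of finite codimension, we thus obtain a smooth vector field $\eta$, supported in $B_{r_1}$, with $\mathcal A\eta=-\mathcal A\nabla\nu_1$ on $B_{r_0}$.

The operator $\mathcal A$ commutes with orthogonal changes of variable. We may therefore replace $\eta$ by the average of $O^\top\eta(O\,\cdot)$ over all orthogonal matrices $O$. The averaged field is radial, so it equals $\nabla\nu_0$ for a smooth radial $\nu_0$ that vanishes outside $B_{r_1}$. Then $\nu=\nu_0+\nu_1$ satisfies $\mathcal A\nabla\nu=0$ on $B_{r_0}$.

Since $\nu=\nu_1$ outside $B_{r_1}$, the radial $C_c^\infty$ solutions of this equation form an infinite-dimensional space. Choose a nonzero one whose moments of order at most $p$ all vanish. If $p$ is not an even integer, $\mathcal A\nabla\nu=G_\nu-H_\nu R_P$. If $p$ is an even integer, differentiating $\mathcal A\nabla\nu=0$ gives $H_\nu=0$ on $B_{r_0}$, while $G_\nu=0$ because $g$ is a polynomial of degree $p-1$. In both cases (15) holds.

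*Step 4: conclusion.* For small $\varepsilon>0$, the measure $Q=P+\varepsilon\nu\,dx$ is a probability distribution with positive density. By (15), $R_Q=R_P$ on $B_{r_0}$. By Step 2, after decreasing $\varepsilon$, both $\varrho_P$ and $\varrho_Q$ exceed one on $[r_0,\infty)$. For $\alpha\in B$ the equations $R_P(c)=\alpha$ and $R_Q(c)=\alpha$ therefore have the same solutions. Step 1 and Lemma 2.1(a) complete the proof. ∎

Combining the preceding results gives the main theorem.

**Theorem 3.3 (Uniqueness in both directions).** *For $d\ge2$ and $p>1$ the following are equivalent.*

*(i) $p\le2$.*

*(ii) Every $P\in\mathcal P$ has exactly one geometric $L^p$-quantile at every level $\alpha\in B$.*

*(iii) If $P,Q\in\mathcal P$ have the same geometric $L^p$-quantiles at every level $\alpha\in B$, then $P=Q$.*

*In particular, a distribution with finite mean is determined by its geometric expectiles.*

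*Proof.* Lemma 2.1 shows that (i) implies (ii). If $p>2$, then (ii) fails by Theorem 3.1 and (iii) fails by Theorem 3.2.

It remains to show that (i) implies (iii). By Lemma 2.1(a), the map $\alpha\mapsto e_\alpha$ is constant for a point mass and injective otherwise. This settles the case of degenerate $P$. For nondegenerate $P$, equation (2) gives $G_Q=H_QR_P$ at every point $e_\alpha(P)$. These points are dense, so the identity holds everywhere by continuity. Proposition 3.1 with $A=0$ and $b=0$ yields $P=Q$. ∎

### 3.4 Asymptotics

Consistency says that the estimated risk measures converge when the sample grows. The next theorem identifies exactly which sequences of distributions have the correct limiting risk measures.

**Theorem 3.4 (Continuity in both directions).** *Let $1<p\le2$ and $P,P_1,P_2,\ldots\in\mathcal P$. Then $e_\alpha(P_n)\to e_\alpha(P)$ for every $\alpha\in B$ if and only if*
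$$
P_n\to P\ \text{weakly}\qquad\text{and}\qquad\int|x|^{p-1}dP_n\to\int|x|^{p-1}dP.\tag{16}
$$
*For $p=2$, condition (16) is convergence in $W_1$.*

*Proof.* Under (16), the integrals of continuous functions of growth $O(1+|x|^\theta)$ converge. So $\phi_{\alpha,P_n}\to\phi_{\alpha,P}$ pointwise. These functions are convex and the limit has a unique minimizer. Hence the convergence is locally uniform and the minimizers converge.

For the converse, write $G_n=G_{P_n}$ and $H_n=H_{P_n}$. These functions are $\theta$-Hölder uniformly in $n$. Fix $\alpha\ne\beta$ in $B$, and put $c_n=e_\alpha(P_n)$ and $c_n'=e_\beta(P_n)$. By (2),
$$
H_n(c_n)(\alpha-\beta)=G_n(c_n)-G_n(c_n')-\big(H_n(c_n)-H_n(c_n')\big)\beta .
$$
Since $h(z)\succeq|z|^\theta I$, it follows that
$$
|\alpha-\beta|\int|x-c_n|^\theta dP_n\le C|c_n-c_n'|^\theta .
$$
If $P$ is a point mass, both $c_n$ and $c_n'$ tend to its atom, and (16) follows.

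Let $P$ be nondegenerate. The last inequality shows that the $\theta$-th moments of $P_n$ are bounded. Every subsequence thus has a further subsequence along which $P_n$ converges weakly to some $Q\in\mathcal P$ and
$$
G_n(0)\to G_Q(0)+b,\qquad H_n(0)\to H_Q(0)+A
$$
for some $b$ and $A$. Fatou's lemma for weak convergence gives $A\succeq0$.

For fixed $c$, the functions $g(c-x)-g(-x)$ and $h(c-x)-h(-x)$ are bounded and continuous in $x$. Hence $G_n\to G_Q+b$ and $H_n\to H_Q+A$ pointwise, and locally uniformly by the Hölder bounds. Passing to the limit in $G_n(e_\alpha(P_n))=H_n(e_\alpha(P_n))\alpha$ gives (13) at $e_\alpha(P)$, for every $\alpha\in B$. By density, (13) holds everywhere.

Proposition 3.1 now gives $Q=P$ and $A=0$. Since $\operatorname{tr}H_n(0)=(d+\theta)\int|x|^\theta dP_n$, condition (16) holds along the further subsequence, and hence along the whole sequence. ∎

## 4 Illustration

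In this section $p=2$. Herrmann et al. (2018) observed three properties of geometric expectiles in simulations and asked for proofs. The first is true in general, and the other two are false.

### 4.1 Distance to the Mean

**Proposition 4.1 (Monotonicity).** *Let $P\in\mathcal P$ be nondegenerate with mean $\mu$, and let $|u|=1$. Then $r\mapsto|e_{ru}(P)-\mu|$ is strictly increasing on $[0,1)$.*

*Proof.* The points $c_r=e_{ru}(P)$ are distinct by Lemma 2.1(a), and $c_0=\mu$. For $r>0$, the point $c_r$ is the unique minimizer of $|c-\mu|^2/r+f(c)$, where $f$ does not depend on $r$. For $0<r<s<1$, adding the two strict optimality inequalities gives
$$
\Big(\frac1r-\frac1s\Big)\big(|c_s-\mu|^2-|c_r-\mu|^2\big)>0 .\qquad∎
$$

### 4.2 Subadditivity and Marginalization

Multivariate subadditivity, as defined by Herrmann et al. (2018), requires that for $0<r<1$
$$
\{e_\alpha(X+Y):|\alpha|\le r\}\subseteq\{e_\alpha(X)+e_\alpha(Y):|\alpha|\le r\}.\tag{17}
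$$
Their marginalization property concerns the projection $\Pi:\mathbb R^3\to\mathbb R^2$ onto the first two coordinates. It states that the curve $\{e_\beta(\Pi Z):|\beta|=r\}$ is enclosed by the curve $\{\Pi e_{(\beta,0)}(Z):|\beta|=r\}$.

**Proposition 4.2 (Counterexamples).** *Each of these properties fails, for all sufficiently small $r$, for suitable random vectors with four atoms.*

*Proof.* For a centred $X\sim P$, equation (2) reads $2e_\alpha=H_P(e_\alpha)\alpha$. Since $H_P$ is Lipschitz and $h$ is even,
$$
e_\alpha(X)=\tfrac12M_X\alpha+O(|\alpha|^2),\qquad M_X=\mathbb E[h(X)].
$$
Each set above therefore has support function $\frac r2|Mw|+O(r^2)$ in the direction $w$, for a corresponding symmetric matrix $M$. Denote the matrices of the supposedly inner and outer sets by $M$ and $M+\Delta$. It suffices to find $w$ with $|(M+\Delta)w|<|Mw|$.

For (17), let $(X,Y)$ be uniform on the four points
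$$
\pm\big((12,5),(12,-5)\big),\qquad\pm\big((L,L),(L,L)\big).
$$
Then $M=M_{X+Y}$ and $\Delta=M_X+M_Y-M_{X+Y}=\frac1{13}\operatorname{diag}(1,38)$.

For marginalization, let $Z$ be uniform on $\pm(40,0,9)$ and $\pm(2L,2L,0)$. Then $M=M_{\Pi Z}$ and $\Delta=\Pi M_Z\Pi^\top-M_{\Pi Z}=\frac1{82}\operatorname{diag}(1,41)$.

In both cases, as $L\to\infty$,
$$
M=\frac L{\sqrt2}S+O(1),\qquad S=\begin{pmatrix}3&1\\1&3\end{pmatrix}.
$$
For $w=(7,-1)^\top$ we have $\langle Sw,\operatorname{diag}(1,k)w\rangle=140-4k$, which is negative for $k=38$ and $k=41$. Hence $|(M+\Delta)w|^2-|Mw|^2\to-\infty$, and any sufficiently large $L$ gives a counterexample. ∎

## 5 Conclusion

For $1<p\le2$, a distribution with a finite moment of order $p-1$ and its family of geometric $L^p$-quantiles determine each other, and the correspondence is continuous in both directions. No density or support condition is needed. In particular, two different multivariate models with finite means differ in at least one geometric expectile.

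Geometric expectiles lie at the boundary of this theory. A larger power destroys both kinds of uniqueness, and a norm that is not induced by an inner product destroys uniqueness of the minimizer. They also fail to be subadditive in the sense of (17).

Several questions remain. Theorem 3.4 gives no rate at which a distribution can be recovered from approximate expectiles. For $1<p<2$ we have not classified the norms that give unique minimizers, and our comparison argument uses compactness, so it does not cover infinite-dimensional spaces. Finally, the question of Herrmann et al. (2018) about a stochastic order compatible with geometric expectiles is not addressed here.
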